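# Local PCA or Pair Counts: The Sample Complexity of Stable Manifold Dimension Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The dimension of a data manifold can be estimated by counting close pairs of points or by local PCA. The first needs a sample proportional to the square root of the volume, but is sensitive to curvature. The second needs a sample proportional to the volume. We show that in high dimensions no stable estimator does substantially better than the better of the two. Here stable means that the answer survives an arbitrary displacement of each point by a fixed inverse power $m^{-b}$, $b\ge2$, of the dimension bound $m$. Consider closed, possibly disconnected manifolds of dimension $d\le m$, reach one and normalized volume at most $N$, with log-densities bounded by $d$ in $C^2$. The optimal sample size for stably finding $d$ is $\min\{N,\sqrt N\,m^{m/4}\}$, up to a factor $m^{o(m)}$. When $N\le m^{(1/4-\epsilon)m}$, it is $N$ up to a factor $e^{O(m)}$, even for densities within a factor of two of uniform.

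## 1. Introduction

High-dimensional data are often modeled as lying on or near a manifold, and the intrinsic dimension (ID) of that manifold is an input to most methods of dimension reduction. A basic question is how many samples are needed to find it.

We refer to [2] for a survey of ID estimators. Two families concern us. The first measures how the number of close pairs grows with the radius [11, 15]. Close pairs appear once the sample size reaches the square root of the volume, as Eckmann and Ruelle observed [7]. Grillet and Souto [12] proved explicit guarantees of this order, and [1, 3] give finite-sample bounds for related estimators. The second family is local PCA [16, 17]. It needs many points in one neighborhood, and hence a sample proportional to the volume.

Curvature complicates the comparison. To find a dimension $d$ exactly, an estimator calibrated on flat space must shrink its radius to about $1/\sqrt d$ times the reach. For pair counts this costs a factor $d^{d/4}$ in sample size. Gilbert and O'Neill [9] calibrated local PCA for curvature so that it could use larger neighborhoods, and asked whether estimators based on volume growth could be improved in the same way. Corrections of this kind appear in [6, 10], and angles, which involve three points, are used in [5]. One may hope that suitably corrected statistics of three, four or more points would combine a large radius with a sample far smaller than the volume.

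We rule this out for stable estimators. These are estimators whose answer remains correct when each point is moved arbitrarily by a tiny amount, which may be smaller than every power of $1/d$. *Our main result is that, for stable estimation on possibly disconnected manifolds with smoothly varying densities, the better of local PCA and uncorrected pair counting is optimal at every volume, up to a factor $d^{o(d)}$.* The transition occurs at normalized volume about $d^{d/2}$. Below it, the square-root law fails and the sample must be proportional to the volume, up to an exponential factor. For nearly uniform densities, curvature alone forces the same conclusion up to normalized volume about $d^{d/4}$.

To our knowledge, earlier lower bounds do not capture this. The birthday argument stops at the square root of the volume, and the minimax bounds of [13] concern the error probability for fixed geometry as the sample grows.

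The proof constructs random manifolds of two different dimensions on which all clusters of up to $c\log d$ points have almost the same law, except for clusters too degenerate to occur in the sample. Matching the statistics of small clusters is a strategy from support size estimation [20, 21]. What is new is the geometric identity which permits it: a change of dimension multiplies the law of a cluster by a power of its Gram determinant, and polynomial extrapolation reproduces this factor. We then convert variations of density into curvature by a spiral in the manner of Nash [18]. The upper bounds use standard tools.

Section 2 sets up the problem. Section 3 states the results, describes the estimator and proves the matching identity. Section 4 builds the examples that give the lower bounds, and Section 5 discusses limitations. Supporting computations, including the upper bounds, are in Appendix A.

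## 2. Background and Problem Setup

Throughout, $\mathcal M\subset\mathbb R^D$ is a smooth compact submanifold without boundary, of dimension $d\ge1$ and volume $V$. It need not be connected, and $D$ is arbitrary. We scale so that its reach is at least 1, meaning that every point at distance less than 1 from $\mathcal M$ has a unique nearest point on $\mathcal M$. We write $P_x$ for the orthogonal projection onto $T_x\mathcal M$ and $\omega_d$ for the volume of the unit ball of $\mathbb R^d$. The letters $c,C$ denote positive absolute constants, and $\|\cdot\|$ is the operator norm.

**Lemma 2.1** ([4, 8, 19]). *The reach of $\mathcal M$ is at least $\tau$ if and only if $|(I-P_x)(y-x)|\le|y-x|^2/(2\tau)$ for all $x,y\in\mathcal M$. If the reach is at least 1, then the following hold for $x\in\mathcal M$ and $\rho\le c$.*

1. *The second fundamental form satisfies $|\mathrm{II}(v,w)|\le|v||w|$. Hence $\|\mathrm{Ric}\|\le2d$.*
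2. *The set $\mathcal M\cap B(x,\rho)$ is geodesically convex. Each of its points $y$ is at geodesic distance at most $2\rho$ from $x$ and satisfies $\|P_x-P_y\|\le C\rho$.*
3. *The map $y\mapsto P_x(y-x)$ is a diffeomorphism from $\mathcal M\cap B(x,\rho)$ onto a set lying between the balls of radii $\rho(1-\rho^2)$ and $\rho$. Its Jacobian lies in $[e^{-Cd\rho^2},1]$.*

Let $\mathcal P(m,N)$ be the class of probability measures
$$P=V^{-1}u\,e^{H}\,d\mathrm{vol}_{\mathcal M},$$
where $\mathcal M$ has reach at least 1, dimension $d\le m$ and volume $V\le N\omega_d$, the function $u$ is measurable, $H$ is smooth, and
$$\tfrac12\le u\le2,\qquad |H|,\ |\nabla H|,\ \|\nabla^2H\|\le d .$$
The bound on $H$ has the size of the Ricci curvature. It is also the size of the log-Jacobian of a change of coordinates with bounded derivatives. Let $\mathcal U(m,N)$ be the subclass with $H=0$, so that the density is within a factor of two of uniform.

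Let $X_1,\dots,X_n$ be independent samples from $P$, let $\eta>0$, and let $q\ge1$ be an integer. An estimator $\hat d$ *succeeds stably* on the sample if
$$|\hat d(Y_1,\dots,Y_n)-d|<q\quad\text{whenever}\quad\max_i|Y_i-X_i|\le\eta .$$
Thus $q=1$ is exact recovery. The errors $Y_i-X_i$ may depend on the whole sample. For a class $\mathcal C$, let $n^*(\mathcal C)$ be the least $n$ for which some estimator succeeds stably with probability at least $3/4$ under every $P\in\mathcal C$.

Finally, let $\mathcal E_j$ be the convex set of $j\times j$ correlation matrices. For $j\le d$, the Gram matrix $G=(x_i\cdot x_{i'})$ of $j$ independent uniform points of the unit sphere $S^d$ has the classical density proportional to
$$(\det G)^{(d-j)/2}\quad\text{on }\mathcal E_j.\tag{2.1}$$
By Gram–Schmidt, $\mathbb E\det G=\prod_{i<j}\bigl(1-i/(d+1)\bigr)$.

## 3. Main Results and Proposed Method

We first state the bounds and give an estimator which attains the upper one. We then prove the proposition on which the lower bounds rest.

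### 3.1. Sample Complexity

**Theorem 3.1.** *Fix $0<\gamma<1/2$. There are $\kappa>0$ and $m_0$, depending only on $\gamma$, such that if*
$$m\ge m_0,\qquad N\ge1,\qquad 1\le q\le m^{1-2\gamma},\qquad \exp(-m^{\gamma/6})\le\eta\le m^{-2},\tag{3.1}$$
*then*
$$\kappa^m\min\Bigl\{N,\ \sqrt N\Bigl(\frac{m^{1-\gamma}}q\Bigr)^{m/4}\Bigr\}\le n^*(\mathcal P(m,N))\le C^m\min\Bigl\{N,\ \sqrt N\Bigl(\frac mq\Bigr)^{m/4}\Bigr\}.$$
*The lower bound holds already in $\mathbb R^{m+1}$.*

**Theorem 3.2.** *Under the same assumptions,*
$$n^*(\mathcal U(m,N))\ge\kappa^m\min\Bigl\{N,\ \sqrt N\Bigl(\frac{m^{1-\gamma}}q\Bigr)^{m/8}\Bigr\}.$$
*In particular, $\kappa^mN\le n^*(\mathcal U(m,N))\le C^mN$ whenever $N\le(m^{1-\gamma}/q)^{m/4}$.*

If $\eta=m^{-b}$ for a fixed $b\ge2$ and $q=1$, then $\gamma$ may be taken arbitrarily small. The two sides of Theorem 3.1 then agree up to a factor $m^{o(m)}$, uniformly in $N$.

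From now on we assume (3.1). Asymptotic notation refers to $m\to\infty$ with $\gamma$ fixed, and is uniform in $N$, $q$ and $\eta$.

### 3.2. Proposed Method

Let $r$ be a small absolute constant and $b_0$ a large one.

**Algorithm 1.** *Input:* $Y_1,\dots,Y_n$, $m$, $N$, $q$.

1. If $N\le(m/q)^{m/2}$, use local PCA.
   - Set $h^2=r^3/m$.
   - For $i\ge2$, give $Y_i$ the weight $\exp(-|Y_i-Y_1|^2/2h^2)$ if $|Y_i-Y_1|\le2r$, and weight 0 otherwise.
   - Return the number of eigenvalues of the weighted covariance matrix that exceed $rh^2$.
2. Otherwise, count pairs.
   - Set $\rho_0=\sqrt{q/m}$, and let $T(\rho)$ be the number of pairs at distance at most $\rho$.
   - Return the integer nearest to $\log\bigl(T(\rho_0)/T(\rho_0/b_0)\bigr)/\log b_0$.

**Proposition 3.3.** *Under (3.1), for every $P\in\mathcal P(m,N)$, the first branch succeeds stably with probability at least $0.9$ if $n\ge C^mN$. The second does so if $n\ge C^m\sqrt N(m/q)^{m/4}$.*

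This gives the upper bound in Theorem 3.1. The proof is in Appendices A.2 and A.3.

### 3.3. Matching the Laws of Small Clusters

We compare the dimensions $d_0=m-2q$ and $d_1=m$. Set
$$\Delta=qm^{\gamma-1}\ \text{ for Theorem 3.1},\qquad \Delta=(qm^{\gamma-1})^{1/2}\ \text{ for Theorem 3.2}.$$
In both cases $1/m\le\Delta\le m^{-\gamma/2}$, and the desired lower bound is $\kappa^m\min\{N,\sqrt N\Delta^{-m/4}\}$. Define
$$k=\Bigl\lfloor\frac{\gamma\log m}{100}\Bigr\rfloor,\quad \ell=\Bigl\lceil\frac{qm^{\gamma/4}}\Delta\Bigr\rceil,\quad \Gamma=2(k+1)\ell,\quad \Lambda=10k\Gamma,\quad \delta=\exp(-m^{\gamma/5}).$$
For large $m$,
$$\Lambda\le qm^{\gamma/3}/\Delta\le m^{1-2\gamma/3}.\tag{3.2}$$

By (2.1), passing from $S^{d_0}$ to $S^{d_1}$ multiplies the density of a Gram matrix by a constant times $(\det G)^q$. The next proposition cancels this factor for all cluster sizes up to $k$ at once.

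**Proposition 3.4.** *For $s=0,1$ there is a random smooth function $H_s$ on $S^{d_s}$, with rotation-invariant law, such that*
$$|H_s|\le3\Lambda,\qquad|\nabla H_s|\le C\sqrt{m\Lambda},\qquad\|\nabla^2H_s\|\le Cm.\tag{3.3}$$
*For each $1\le j\le k$ there are functions $g:\mathcal E_j\to[e^{-\Lambda},e^\Lambda]$ and $B:\mathcal E_j\to[0,1]$ with the following properties.*

1. *For points $x_1,\dots,x_j$ of the respective sphere with Gram matrix $G$,*
$$\mathbb E\prod_ie^{H_0(x_i)}=(1+O(\delta))\,g(G),\qquad(\det G)^q\,\mathbb E\prod_ie^{H_1(x_i)}=(1+O(\delta))\,B(G)\,g(G).$$
2. *$B(G)\ge1-\delta$ whenever $\det G\ge\Delta$.*
3. *The function $g(G)(\det G)^{(d_0-j)/2}$ is nonincreasing along every segment in $\mathcal E_j$ starting at $I$.*

*Proof.* **Soft constraints.** For $0\le z\le1/2$ and a standard Gaussian matrix $\Xi$ with two rows, let
$$\phi_z(x)=\frac1{1-z}\exp\Bigl(-\frac{z\,|\Xi x|^2}{2(1-z)}\Bigr).$$
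A Gaussian integral gives, on a sphere of any dimension,
$$\mathbb E\prod_{i=1}^j\phi_z(x_i)=\frac1{\det K_z},\qquad K_z=(1-z)I+zG.\tag{3.4}$$
The function $z\mapsto\det K_z$ is a polynomial of degree at most $k$, equal to $\det G$ at $z=1$. Let $z_i=i/2k$ for $0\le i\le k$, and let $L_i$ be the value at 1 of the $i$th Lagrange polynomial for these nodes. Then
$$\sum_iL_i\det K_{z_i}=\det G,\qquad\sum_iL_i=1.\tag{3.5}$$
Since $|L_i|\le(2k)^k/(i!(k-i)!)$, the sum $W=\sum_i|L_i|$ satisfies $1\le W\le(4e)^k\le m^{\gamma/40}$. Write
$$y=\det G,\qquad R=\sum_i|L_i|\det K_{z_i},\qquad\Pi=\prod_i\det K_{z_i}.$$
Correlation matrices have determinant at most 1, so $y\le1$ and $R\le W$.

**Positive mixtures.** The $L_i$ have both signs, so (3.5) does not itself describe a random function. Call a product of independent copies of $\phi_{z_0},\dots,\phi_{z_k}$ a *full group*. For $0\le a\le1$, an *$a$-group* is a full group with one factor omitted, the $i$th with probability $(|L_i|+aL_i)/(W+a)$. By (3.4) and (3.5), their $j$-point moments are, respectively,
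$$\frac1\Pi\qquad\text{and}\qquad\frac{R+ay}{(W+a)\Pi}.$$

Let $f_0$ be the product of $\ell$ independent 1-groups on $S^{d_0}$. To define $f_1$ on $S^{d_1}$, first draw $a\in[0,1]$ with density proportional to $(1-a)^{q-1}(W+a)^{\ell-q}$. Then multiply $\ell-q$ independent $a$-groups and $q$ independent full groups. The $j$-point moments of $f_0$ and $f_1$ are
$$g=\Bigl(\frac{R+y}{(W+1)\Pi}\Bigr)^\ell,\qquad g_1=\frac{F(R,y)}{F(W,1)\,\Pi^\ell},\qquad\text{where }F(R,y)=\int_0^1(1-a)^{q-1}(R+ay)^{\ell-q}\,da.$$
Taylor's formula for $a\mapsto(R+ay)^\ell$ gives
$$q\binom\ell q\,y^qF(R,y)=(R+y)^\ell-\sum_{i<q}\binom\ell iR^{\ell-i}y^i=(R+y)^\ell B(G),$$
where $B(G)$ is the probability that a $\mathrm{Binomial}(\ell,y/(R+y))$ variable is at least $q$. Since $(R,y)=(W,1)$ at $G=I$, we obtain the exact identity
$$(\det G)^q\,g_1(G)=\frac{B(G)}{B(I)}\,g(G).\tag{3.6}$$
If $y\ge\Delta$, the binomial variable has mean at least $\ell\Delta/2W\ge8qm^{\gamma/5}$. Chernoff's bound gives assertion 2, which applies in particular to $B(I)$.

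**Truncation.** Stack the Gaussian matrices used in $f_s$ into one matrix $\Xi$, which has at most $\Gamma$ rows. Then $f_s=\exp(C_0-S)$, where $0\le C_0\le\Gamma$ and $S$ is a quadratic form with $0\le S(x)\le|\Xi x|^2/2$. By this bound and Jensen's inequality,
$$e^{-k\Gamma/2}\le g,\ g_1\le e^{k\Gamma}.\tag{3.7}$$
Fix a smooth function $\chi:[0,\infty)\to[0,2]$ that is the identity on $[0,1]$ and constant on $[2,\infty)$. Put
$$H_s=C_0-\Lambda\chi(S/\Lambda)\quad\text{if }\|\Xi\|\le4\sqrt m,\qquad H_s=0\quad\text{otherwise}.$$
In the first case $|\nabla S|\le C\sqrt{mS}$ and $\|\nabla^2S\|\le Cm$ on the sphere, which gives (3.3).

The products $\prod_i e^{H_s(x_i)}$ and $\prod_i f_s(x_i)$ are both at most $e^{k\Gamma}$. They agree unless $\|\Xi\|>4\sqrt m$ or $|\Xi x_i|^2>20k\Gamma$ for some $i$. The standard Gaussian tail bounds give this event probability at most $e^{-m}+k2^{\Gamma/2}e^{-5k\Gamma}$. By (3.7), truncation therefore changes the moments by a relative amount at most $\delta$. Together with (3.6), this proves assertion 1.

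**Monotonicity.** Fix $G$ and let $v(t)=-\log\det K_t$. This function is convex with $v'(0)=0$, so $v'$ is nonnegative and nondecreasing. At the point $K_t$ of the segment from $I$ to $G$, the logarithm of the function in assertion 3 is a constant plus
$$\ell\log\Bigl(\sum_i|L_i|e^{-v(z_it)}+e^{-v(t)}\Bigr)+\ell\sum_iv(z_it)-\frac{d_0-j}2\,v(t).$$
The first term is nonincreasing. The other two have total derivative at most $\bigl(\ell(k+1)-(d_0-j)/2\bigr)v'(t)$, which is nonpositive by (3.2). ∎

## 4. Indistinguishable Examples

### 4.1. Outline

Our manifolds are unions of many independent spheres, which we call blocks. When $n$ is exponentially smaller than the number of blocks, no block receives more than $k$ points. When also $n^2/N$ is exponentially smaller than $\Delta^{-m/2}$, no block receives a cluster with Gram determinant below $\Delta$. Proposition 3.4 matches all remaining clusters up to a relative error $O(\delta)$. Since there are exponentially many clusters, even this error could be detected. We remove it by moving the points slightly.

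### 4.2. A Single Block

For $2\le j\le k$, let $p_j$ be the probability density on $\mathcal E_j$ proportional to $g(G)(\det G)^{(d_0-j)/2}$. Let $\beta=\max_jp_j\{\det G<\Delta\}$.

On the cube where all off-diagonal entries have modulus at most $1/(jm)$, the function (2.1) is at least $e^{-j}$. Its integral is therefore at least $e^{-O(\log^3m)}$, while $\mathcal E_j$ has volume at most $2^{j^2}$. Since $e^{-\Lambda}\le g\le e^\Lambda$ and $(q+k)\log m=o(m)$,
$$\beta\le e^{o(m)}\Delta^{m/2}.\tag{4.1}$$
In particular $\beta\le\delta$.

Let $\sigma_s$ be the uniform probability measure on $S^{d_s}$, and put $\epsilon=\exp(-3m^{\gamma/6})$.

**Lemma 4.1.** *There are random numbers $t_s\in[0.9,1.1]$, independent of $H_s$, for which the random measures $\mu_s=t_se^{H_s}\sigma_s$ have the following property. Let $\theta>0$ and suppose that $\bar\theta:=2e^{3\Lambda}\theta\le\delta$. Then Poisson processes with intensities $\theta\mu_0$ and $\theta\mu_1$, listed in random order, can be coupled so that, except with probability $C(\bar\theta^{k+1}+\bar\theta^2\beta)$:*

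- *they have the same number $j\le k$ of points;*
- *their Gram matrices have determinant at least $\Delta$ and differ by at most $4k\epsilon$ in norm.*

*Proof.* We first match the numbers of points. By (2.1), the Gram law on $S^{d_1}$ has density $(\det G)^q/e_j$ with respect to the Gram law on $S^{d_0}$. Here $e_j$ is the mean of $(\det G)^q$ on $S^{d_0}$, and Jensen's inequality gives $1\ge e_j\ge1-O(qk^2/m)$. Integrating Proposition 3.4(1), and using assertion 2 and (4.1), we find for $j\le k$ that
$$\mathbb E\Bigl(\int e^{H_0}d\sigma_0\Bigr)^j=\bigl(1+O(k^2m^{-2\gamma})\bigr)\,\mathbb E\Bigl(\int e^{H_1}d\sigma_1\Bigr)^j.$$
Take $t_0$ uniform on $[0.9,1.1]$. Since $66^k\le m^{\gamma/20}$, Lemma A.1 provides a law for $t_1$ under which the total masses satisfy $\mathbb E|\mu_0|^j=\mathbb E|\mu_1|^j$ for all $j\le k$.

The probability of exactly $j$ points is $\mathbb E\bigl[(\theta|\mu_s|)^je^{-\theta|\mu_s|}\bigr]/j!$, and $\theta|\mu_s|\le\bar\theta$. Expand this in powers of $\theta$ through degree $k$. The two expansions agree, and the remainders are at most $\bar\theta^{k+1}/j!$. The probability of more than $k$ points is at most $\bar\theta^{k+1}$. So the counts can be coupled to be equal and at most $k$, except with probability $C\bar\theta^{k+1}$.

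Now condition on a count $j$. There is nothing to prove for $j\le1$. For $j\ge2$, let $p^s$ be the conditional density of the Gram matrix. Since $e^{-\theta|\mu_s|}=1+O(\delta)$, Proposition 3.4 gives
$$p^0=(1+O(\delta))\,p_j,\qquad p^1=(1+O(\delta))\,B\,p_j.$$
Both assign mass $O(\beta)$ to $\{\det G<\Delta\}$. Replace $p^1$ by $p_j$ on this set and renormalize. This changes $p^1$ by $O(\beta)$ in total variation, and the result equals $(1+O(\delta))p_j$ everywhere.

We have $C\delta\le(\epsilon/2)^{k^2+3}$ for large $m$. By Proposition 3.4(3) and Lemma A.2, both $p^0$ and the modified $p^1$ can be coupled with $p_j$ so that the matrices differ by at most $2k\epsilon$. Gluing the couplings gives the second conclusion, except with conditional probability $O(\beta)$. Finally, $j\ge2$ has probability at most $\bar\theta^2$. ∎

### 4.3. The Lower Bound in Theorem 3.1

For $s=0,1$, take $J$ independent copies of $(S^{d_s},\mu_s)$ in $\mathbb R^{m+1}$. Apply an independent Haar-distributed orthogonal map to each, and dilate by a large absolute constant. Translate them to fixed centers, the same for both $s$, so that distinct blocks are at distance at least 2. Let $P_s$ be the normalized sum of the $J$ measures.

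The union has reach at least 1 by Lemma 2.1. By (3.2) and (3.3), the logarithm of the density of $P_s$ relative to normalized volume, and its first two derivatives, are at most $d_s$. Each block has volume at most $C_1^m\omega_{d_s}$ for an absolute constant $C_1\ge1$. Hence $P_s\in\mathcal P(m,N)$ if $J=\lfloor C_1^{-m}N\rfloor$.

Define $\kappa$ by $2C_1\kappa=e^{-200/\gamma}$, and suppose that
$$1\le n\le\kappa^m\min\{N,\sqrt N\Delta^{-m/4}\}.$$
Then $J\ge C_1^{-m}N/2$. Put $\theta=10e^{3\Lambda}n/J$. Since $\Lambda=o(m)$,
$$\bar\theta\le e^{-200m/\gamma},\qquad J\bar\theta^2\le e^{-200m/\gamma}\Delta^{-m/2}.$$
Apply Lemma 4.1 independently in every block. By (4.1), $J\bar\theta^2\beta\to0$. Since $\Delta\ge1/m$ and $k-1\ge\gamma\log m/200$, we also have $J\bar\theta^{k+1}\le m^{m/2}m^{-m}$. So the coupling succeeds in all blocks with probability $1-o(1)$.

Next we couple the orthogonal maps. In a block with Gram matrices $G_0,G_1$, first map the points on side $s$ to the columns of $G_s^{1/2}$. Then apply a common Haar-distributed map to both sides. On each side the composite is Haar-distributed and independent of the block, as required. Because $\|G_0^{1/2}-G_1^{1/2}\|\le\|G_0-G_1\|^{1/2}$, corresponding points are within $C\sqrt{k\epsilon}\le\eta$ of each other after dilation.

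Given $P_s$, the total number of points is Poisson with mean at least $9n$, so it is at least $n$ with probability above $0.99$. List the points in uniformly random order, using the same order on both sides when the coupling succeeds. Keep the first $n$, adding fresh samples if there are too few. We obtain i.i.d. samples $X^s$ from the random measures $P_s$ such that
$$\mathbb P\Bigl(\max_i|X_i^0-X_i^1|\le\eta\Bigr)\ge0.9 .$$
On this event no estimator succeeds stably on both samples, since $\hat d(X^1)$ cannot be at distance less than $q$ from both $d_0$ and $d_0+2q$. Its two average success probabilities therefore sum to at most $1.1$. Under some realization of $P_0$ or $P_1$, it succeeds with probability at most $0.55$. ∎

### 4.4. Trading Density for Curvature: Proof of Theorem 3.2

We bend each sphere so that its volume element becomes nearly proportional to $e^{H_s}$, without revealing $H_s$ to clusters with $\det G\ge\Delta$. Now $\Delta^2=qm^{\gamma-1}$. Put $\lambda=\lceil m^{\gamma/4}/\Delta\rceil$. By (3.2),
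$$\lambda\Lambda\le2m^{1-5\gamma/12}=o(m).$$
Write $d=d_s$ and $H=H_s$. Define $\alpha:S^d\to(0,\pi/2)$ by
$$\sin^2\alpha=\tfrac12+\bigl(\lambda+\tfrac32\bigr)\bigl(e^{2H/d}-1\bigr).$$
The right side is $\frac12+o(1)$, so $\alpha$ is smooth. By (3.3), $|\nabla\alpha|\le C\sqrt\lambda$ and $\|\nabla^2\alpha\|\le C\lambda$. Consider the embedding
$$\Phi(x)=\Bigl(x,\ \frac{\cos\alpha(x)}\lambda\,x^{\otimes\lambda},\ \frac{\sin\alpha(x)}\lambda\,x^{\otimes2\lambda}\Bigr),\qquad x\in S^d\subset\mathbb R^{m+1}.$$
Along a unit-speed great circle, the unit vector $x^{\otimes\lambda}$ has speed $\sqrt\lambda$ and acceleration of norm at most $2\lambda$. We check three properties.

*Volume.* For a tangent vector $v$,
$$|D\Phi\,v|^2=\Bigl(1+\frac{1+\sin^2\alpha}\lambda\Bigr)|v|^2+\frac{(\nabla\alpha\cdot v)^2}{\lambda^2}=\Bigl(1+\frac3{2\lambda}\Bigr)e^{2H/d}|v|^2+\frac{(\nabla\alpha\cdot v)^2}{\lambda^2}.$$
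The last term has rank one, so the Jacobian is $(1+\frac3{2\lambda})^{d/2}e^H(1+O(1/\lambda))$. Hence the density of $\Phi_*\mu_s$ with respect to volume is $t_s(1+o(1))$ times a constant common to all blocks on side $s$. The volume of a block is at most $C^m\omega_d$.

*Reach.* Along great circles $|\Phi''|\le C$, and $|\Phi(x)-\Phi(y)|\ge|x-y|$. By Taylor's theorem, the part of $\Phi(y)-\Phi(x)$ normal at $\Phi(x)$ has length at most $C|\Phi(y)-\Phi(x)|^2$. By Lemma 2.1, the reach is at least $c$.

*Gram matrices.* If $\det G\ge\Delta$, then Fischer's inequality gives $1-G_{ii'}^2\ge\Delta$ for $i\ne i'$. Thus $|G_{ii'}|^\lambda\le e^{-\lambda\Delta/2}\le\delta$. The Gram matrix of $\Phi(x_1),\dots,\Phi(x_j)$ is therefore within $k\delta$ of $G+\lambda^{-2}I$, whatever $H$ may be.

Repeat Subsection 4.3 with the blocks $(\Phi(S^{d_s}),\Phi_*\mu_s)$ in the ambient space of $\Phi$, enlarging $C_1$ if necessary. The first two properties give $P_s\in\mathcal U(m,N)$. By the third, coupled clusters have Gram matrices within $4k\epsilon+2k\delta\le6k\epsilon$ of each other. The rest of the argument is unchanged. ∎

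## 5. Conclusion

For stable estimation over $\mathcal P(m,N)$, there are two regimes. At moderate volume, local PCA at a fixed fraction of the reach is optimal up to an exponential factor. At large volume, pair counts with a flat calibration are optimal up to $m^{o(m)}$. In this worst-case sense, no curvature correction or larger cluster improves substantially on the better of the two. The results are asymptotic in the dimension, so they do not conflict with the gains observed in low dimensions in [6, 9].

Three limitations remain. For nearly uniform densities our bounds match only up to about $N=(m/q)^{m/4}$. Our examples are disconnected. Most importantly, the lower bounds need perturbations which, although very small, may depend on the whole sample. They make no claim about exact data or independent noise, where an estimator might exploit the discrepancy left by Proposition 3.4.

## Appendix A. Supporting Computations

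### A.1. Two Elementary Lemmas

**Lemma A.1.** *Let $t_0$ be uniform on $[0.9,1.1]$, and let $|\epsilon_j|\le66^{-k}(k+1)^{-2}$ for $1\le j\le k$. There is a random variable $t_1$ on the same interval with $\mathbb Et_1^j=(1+\epsilon_j)\mathbb Et_0^j$ for $1\le j\le k$.*

*Proof.* Set $\epsilon_0=0$, and define a linear functional on polynomials of degree at most $k$ by $\mathcal L(t^j)=\epsilon_j\mathbb Et_0^j$. Let $Q_i(t)$ be the $i$th Legendre polynomial evaluated at $10(t-1)$. It is bounded by 1 on the interval, and its coefficients have absolute sum at most $60^i$. Hence $\psi=\sum_{i\le k}(2i+1)\mathcal L(Q_i)Q_i$ satisfies $|\psi|\le1$. By orthogonality, $\mathbb E[\psi(t_0)t_0^j]=\mathcal L(t^j)$. Give $t_1$ the density $1+\psi$ with respect to the law of $t_0$. ∎

**Lemma A.2.** *Let $p,p'$ be probability densities on $\mathcal E_j$, with $p$ nonincreasing along segments starting at $I$. Suppose that $0<\epsilon<1/2$ and $|p'-p|\le(\epsilon/2)^{j^2+3}p$. Then $p$ and $p'$ have a coupling under which $\|G-G'\|\le2j\epsilon$ almost surely.*

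*Proof.* Let $T(G)=I+(1-\epsilon)(G-I)$. Let $i_0\le\epsilon^{-2}$ be the first integer with $(1-\epsilon)^{i_0}\le\epsilon$. Let $\nu_i^\pm$ be the image under $T^i$ of the measure with density $(p-p')_\pm$. All these measures have the same mass. For $i\le i_0$, the Jacobian of $T^i$ is at least $(\epsilon/2)^{j^2}$, so monotonicity gives $\nu_i^\pm\le(\epsilon/2)^3p$.

Consider the chain
$$\nu_0^+\to\nu_1^+\to\dots\to\nu_{i_0}^+\to\nu_{i_0}^-\to\dots\to\nu_0^- .$$
Couple consecutive measures by $T$ or its inverse, and couple the middle two arbitrarily. Since $\|G-I\|\le j$ on $\mathcal E_j$, every coupled pair is within $2j\epsilon$.

Let $\pi$ be the sum of these $2i_0+1$ couplings, with marginals $\pi_1,\pi_2$. The sum telescopes, so $\pi_1-\pi_2=p-p'$. Also $\pi_1\le(2i_0+1)(\epsilon/2)^3p\le p$. Adding the measure $p-\pi_1$ on the diagonal gives the required coupling. ∎

### A.2. Pair Counts

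Let $\rho\le2\rho_0$, so that $d\rho^2\le4q$. For $y\in\mathcal M\cap B(x,\rho)$, write $y=\exp_xv$ with $|v|\le2\rho$, and put $\xi=P_x(y-x)$. Then $|\xi-v|\le2\rho^2$, and so
$$H(y)=H(x)+\nabla H(x)\cdot\xi+O(d\rho^2).$$
Comparing moments with those of a Gaussian shows that the mean of $e^{a\cdot\xi}$ over a centered ball of radius at most $\rho$ lies between 1 and $\exp(|a|^2\rho^2/2d)$. By Lemma 2.1(3),
$$P(B(x,\rho))=e^{O(q)}\,e^{H(x)}\omega_d\rho^d/V .$$
Two samples are therefore within $\rho$ of each other with probability
$$\pi(\rho)=e^{O(q)}A\rho^d,\qquad A=\frac{\omega_d}V\int e^H\,dP\ge\frac{e^{-m}}N .$$
The variance of the number of such pairs, divided by its squared mean, is at most
$$\frac C{n^2\pi(\rho)}+\frac{C\sup_xP(B(x,\rho))}{n\,\pi(\rho)}\le\frac{C^mN}{n^2\rho^m}+\frac{C^m}n .$$

Suppose that $n\ge C^m\sqrt N(m/q)^{m/4}$, with $C$ large in terms of $b_0$. By Chebyshev's inequality, with probability $0.9$ the unperturbed counts at the four radii $\rho_0\pm2\eta$ and $\rho_0/b_0\pm2\eta$ are within a factor 2 of their means. For every admissible perturbation, $T(\rho)$ lies between the unperturbed counts at $\rho\pm2\eta$. Moreover, $(1\pm2\eta/\rho)^d=1+o(1)$ at both radii used. Hence
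$$\log\frac{T(\rho_0)}{T(\rho_0/b_0)}=d\log b_0+O(q),$$
with an implied constant independent of $b_0$. For $b_0$ large, the error is less than $q/2$ before rounding, and so less than $q$ after it. ∎

### A.3. Local PCA

We use two standard facts about a probability measure $\nu\propto e^{-U}d\mathrm{vol}$ on a compact connected domain.

- If the boundary is convex and $\mathrm{Ric}+\nabla^2U\ge K>0$, then $\mathrm{Var}_\nu\varphi\le K^{-1}\mathbb E_\nu|\nabla\varphi|^2$ (see [14]).
- For a vector field $Z$ supported in the interior, the integrated Bochner formula states that
$$\mathbb E_\nu(\operatorname{div}Z-\nabla U\cdot Z)^2=\mathbb E_\nu\bigl[\operatorname{tr}(\nabla Z\circ\nabla Z)+(\mathrm{Ric}+\nabla^2U)(Z,Z)\bigr].\tag{A.1}$$

Condition on $x=X_1$, and let $U(y)=|y-x|^2/2h^2-H(y)$. Let $I_\rho$ be the integral of $e^{-U}$ over $\mathcal M\cap B(x,\rho)$, and let $\nu_\rho$ be the corresponding probability measure. Below, $c$ and $C$ do not depend on $r$. By Lemma 2.1(3),
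$$I_{3r}-I_{r/2}\le\omega_d(Cr)^de^{-m/8r},\qquad I_{r/4}\ge\omega_d(cr)^de^{-m/32r}.\tag{A.2}$$
Thus $I_{3r}\le2I_{r/2}$ when $r$ is small. The Hessian of $|y-x|^2/2$ on $\mathcal M$ is $I+\mathrm{II}\cdot(y-x)$, and $h^{-2}=m/r^3$. So on $B(x,3r)$,
$$\frac1{2h^2}\le\mathrm{Ric}+\nabla^2U\le\frac2{h^2}.$$

*Normal directions.* If $e$ is a unit vector normal at $x$, then $|\nabla(e\cdot y)|=|P_ye|\le Cr$. Therefore
$$\mathrm{Var}_{\nu_{3r}}(e\cdot y)\le Cr^2h^2.\tag{A.3}$$

*Tangent directions.* Let $e$ be a unit vector tangent at $x$. Take $Z=\zeta P_ye$, where the cutoff $0\le\zeta\le1$ equals 1 on $B(x,r/2)$, is supported inside $B(x,r)$, and has $|\nabla\zeta|\le4/r$. The squared Hilbert–Schmidt norm of $\nabla Z$ is at most $32/r^2+2d$, so (A.1) is at most $3/h^2$. For any constant $a$, integration by parts gives
$$-\mathbb E_{\nu_r}\bigl[(e\cdot y-a)(\operatorname{div}Z-\nabla U\cdot Z)\bigr]=\mathbb E_{\nu_r}\bigl[\zeta|P_ye|^2\bigr]\ge\tfrac14 .$$
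By Cauchy–Schwarz,
$$\mathrm{Var}_{\nu_r}(e\cdot y)\ge h^2/48.\tag{A.4}$$

*Sampling.* Let $w_\rho(y)=e^{-|y-x|^2/2h^2}\mathbf 1_{|y-x|\le\rho}$ for $\rho\in\{r,3r\}$. A variance is a minimum of mean squared deviations, so the factor $u$ changes (A.3) and (A.4) by at most a factor 4. By (A.2), the two numbers $p_\rho=\mathbb E_Pw_\rho$ are within a constant factor of each other. Both are at least $C_r^{-m}/N$, where $C_r$ depends only on $r$.

The weighted empirical moments of orders 0, 1 and 2 about $x$ are averages of independent Hilbert-space-valued variables with second moment at most $p_\rho$. With probability $0.9$, all their errors are at most $C\sqrt{p_\rho/n}$, whatever the value of $D$. This is at most $r^4h^2p_\rho$ once $n\ge C_r^mN$, after enlarging $C_r$. On this event, (A.3) and (A.4) hold up to constants, simultaneously in $e$, for the empirical variances with weights $w_{3r}$ and $w_r$ respectively.

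*Perturbation.* Since $\eta/h^2=o(1)$, the weight that Algorithm 1 gives to $Y_i$ lies between $w_r(X_i)/2$ and $2w_{3r}(X_i)$. These two weightings have comparable totals. Replacing $X_i$ by $Y_i$ changes a weighted standard deviation by at most $\eta=o(h)$. So the covariance matrix computed by the algorithm is at least $ch^2$ on $T_x\mathcal M$ and at most $Cr^2h^2$ on its orthogonal complement.

Fix $r$ so small that $Cr^2<r<c$. By the Courant–Fischer theorem, exactly $d$ eigenvalues exceed $rh^2$. This completes the proof of Proposition 3.3. ∎
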